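# A Partial Information Decomposition for Gaussian Systems with Any Number of Sources Based on Information Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract:** The information-geometric partial information decomposition $I_{ig}$ of Niu and Quinn (2019) was shown by Kay (2024) to be non-negative for two Gaussian vector sources and a Gaussian vector target. This article extends that result to any number $n$ of jointly Gaussian vector sources which carry finite information about the target. Union and shared information are defined by two dual projections, with weights that are either non-negative or confined to a pair of sources. The two measures are proved to satisfy an inequality of Shearer type for every fractional cover of the sources. This yields an explicit decomposition into $n+3$ non-negative components, which equals $I_{ig}$ when $n=2$. It is also proved that the union information never exceeds the mutual information of the model in which the sources are conditionally independent given the target. For two sources with a non-singular joint covariance matrix, this confirms in all dimensions Kay's hypothesis that $I_{ig}$ has at least as much synergy and shared information as $I_{dep}$, and the cases of equality are determined. Examples with three sources show that non-negativity fails for unrestricted weights, and that no decomposition which agrees with $I_{ig}$ on pairs can have all of its Williams–Beer atoms non-negative.

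**Keywords:** partial information decomposition; union information; synergy; redundancy; information geometry

## 1. Introduction

A partial information decomposition (PID), in the sense of Williams and Beer [1], divides the information that several sources carry about a target into shared, unique and synergistic parts. Shannon's measures do not determine these parts, and many definitions have been proposed.

For Gaussian systems, Barrett [2] studied the minimum mutual information PID, $I_{mmi}$, and Kay and Ince [3] derived formulae for the $I_{dep}$ PID of [4]. Two recent methods allow many Gaussian sources. Lyu, Clark and Raviv [5] use conditionally independent copies of the sources. Their synergistic effects may be negative, and they assign no redundancy when there are more than two sources. Kolchinsky [6] uses the Blackwell order to obtain non-negative redundancy, union information and synergy. Neither method reduces to the one studied here.

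Our subject is the $I_{ig}$ PID of Niu and Quinn [7]. For two Gaussian vector sources and a vector target, Kay [8] obtained explicit components and proved non-negativity, self-redundancy, symmetry and monotonicity. He left two questions open. The first is whether the method can handle more than two sources. The second is whether $I_{ig}$ always has more synergy and shared information than $I_{dep}$, which he noted for scalar variables and observed in 6000 simulated datasets.

The use of weighted products of several distributions in PID is not new. Van Enk [9] considered logarithmic pooling. Liardi, Blackburne and Mediano [10] define synergy by projection onto such a family, with unrestricted real weights; they treat two sources and two targets in detail and describe an extension to larger systems. Our concern is with the inequalities needed to obtain a non-negative decomposition from such a projection.

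We go beyond [8] in three ways.

(a) For any number of Gaussian sources, and a suitably restricted set of weights, we give an explicit decomposition into $n+3$ components which contains that of [8]. We prove a family of covering inequalities whose simplest member is the non-negativity result of [8], and we extend the Williams–Beer properties of the redundancy measure (Propositions 1 and 2).

(b) We bound the union information by the mutual information of the conditionally independent model. This strengthens non-negativity even for two sources, and it answers the second question (Propositions 3 and 4).

(c) We show that the weights cannot be left unrestricted, and that non-negativity of all the Williams–Beer atoms is unattainable for an extension of $I_{ig}$ (Proposition 5).

## 2. Methods

### 2.1. Notation

The sources $\mathbf X_1,\dots,\mathbf X_n$, $n\ge2$, and the target $\mathbf Y\in\mathbb R^\ell$ are jointly Gaussian with mean zero. We write $[n]=\{1,\dots,n\}$, $\mathbf X_T=(\mathbf X_i)_{i\in T}$ and $\mathbf X=\mathbf X_{[n]}$. We assume throughout that $\operatorname{Cov}(\mathbf Y\mid\mathbf X)$ is positive definite. The sources may be linearly dependent, so they may overlap or coincide. Logarithms are natural, $|M|$ is the determinant of a matrix $M$, and $\preceq$ is the positive semi-definite order.

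After a linear change of variables, $\operatorname{Cov}\mathbf Y=I$. Let $\mathbf Z\in\mathbb R^k$ be a standard Gaussian vector such that each of $\mathbf X,\mathbf Z$ is a linear function of the other, and put $m=k+\ell$. Define

$$\mathbf a_i=\mathbb E[\mathbf Y\mid\mathbf X_i]=B_i\mathbf Z,\qquad C_{ij}=\operatorname{Cov}(\mathbf a_i,\mathbf a_j)=B_iB_j^T,$$

$$A_i=C_{ii},\qquad S_i=I-A_i,\qquad K_i=S_i^{-1},\qquad J_i=K_i-I=K_iA_i.$$

Then $\operatorname{Cov}(\mathbf a_i,\mathbf Y)=A_i$ and $\operatorname{Cov}(\mathbf Y\mid\mathbf X_i)=S_i$. We use the abbreviations

$$\mu=I[\mathbf X;\mathbf Y],\qquad \mu_i=I[\mathbf X_i;\mathbf Y]=\tfrac12\log|K_i|.$$

### 2.2. Some Information Geometry

Let $p$ be the density of $(\mathbf Z,\mathbf Y)$, with covariance matrix $\Sigma$, and let $p_0=p(\mathbf z)p(\mathbf y)$, which is standard Gaussian. The model in which only source $i$ acts on the target is $p_i=p(\mathbf z)p(\mathbf y\mid\mathbf x_i)$. Its covariance matrix and the quadratic form of its precision matrix are

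$$\Sigma_i=\begin{bmatrix}I&B_i^T\\B_i&I\end{bmatrix},\qquad \|\mathbf z\|^2+(\mathbf y-B_i\mathbf z)^TK_i(\mathbf y-B_i\mathbf z).\tag{1}$$

The zero-mean Gaussian densities form a dually flat manifold [11], with the precision matrix as natural parameter and the covariance matrix as expectation parameter. For a weight vector $\mathbf t$ with $\sum_it_i=1$, put

$$\Omega(\mathbf t)=\sum_it_i\Sigma_i^{-1},\qquad\Sigma(\mathbf t)=\sum_it_i\Sigma_i.$$

Let $q_{\mathbf t}$ be the Gaussian density with precision $\Omega(\mathbf t)$, and $r_{\mathbf t}$ the one with covariance $\Sigma(\mathbf t)$, whenever the matrix concerned is positive definite. These form the $e$-flat and the $m$-flat families through $p_1,\dots,p_n$.

### 2.3. The Partial Information Decomposition

For two sources, a PID satisfies

$$\mu_i=\mathrm{Unq}_i+\mathrm{Shd}\quad(i=1,2),\qquad\mu=\mathrm{Unq}_1+\mathrm{Unq}_2+\mathrm{Shd}+\mathrm{Syn}.\tag{2}$$

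The $I_{ig}$ PID [7,8] is determined by (2) and by $\mathrm{Syn}=\min D(p\|q_{\mathbf t})$, where $D$ is the Kullback–Leibler (KL) divergence and the minimum is over all feasible real weights.

For more sources we use the *union information* of Griffith and Koch [12], which is the joint mutual information less the synergy. As advocated in [13], union and shared information are defined separately.

Williams and Beer [1] ask for a redundancy measure $\mathrm{Red}(T_1,\dots,T_r)$ on lists of non-empty subsets of $[n]$ with the following properties:

- *Non-negativity*, and *symmetry* in its arguments.
- *Self-redundancy*: $\mathrm{Red}(T)=I[\mathbf X_T;\mathbf Y]$.
- *Monotonicity*: adding a set to the list does not increase Red, and leaves it unchanged if the new set contains one already listed.

The *atoms* are obtained from Red by Möbius inversion on the redundancy lattice.

## 3. Results

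### 3.1. Union and Shared Information

For non-empty $T\subseteq[n]$, let $W(T)$ consist of the vectors $\mathbf t$ that are supported on $T$, have sum 1, and either are non-negative or have at most two non-zero entries. Thus $W(T)$ is a simplex whose edges are prolonged to complete lines. The prolongations are included so that the definition in [8] is recovered exactly. We define

$$I_\cup(T)=\mu-\min_{\mathbf t\in W(T)}D(p\|q_{\mathbf t}),\qquad I_\cap(T)=\min_{\mathbf t\in W(T)}D(r_{\mathbf t}\|p_0),\tag{3}$$

where infeasible weights are excluded. The next two lemmas are proved in Appendix B. Part (ii) of the first uses a matrix identity from [8].

**Lemma 1.** *(i) For feasible weights, $D(p\|q_{\mathbf t})=\mu-u(\mathbf t)$ and $D(r_{\mathbf t}\|p_0)=\rho(\mathbf t)$, where*

$$u(\mathbf t)=\tfrac12\log|\Omega(\mathbf t)|,\qquad\rho(\mathbf t)=-\tfrac12\log\Big|I-\sum_{i,j}t_it_jC_{ij}\Big|.$$

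*The function $u$ is concave, $\rho$ is convex, and the minima in (3) are attained.*

*(ii) Let $\mathbf t$ be supported on $\{i,j\}$, and obtain $\mathbf t'$ by exchanging $t_i$ and $t_j$. Then $\Omega(\mathbf t)\succ0$ if and only if $\Sigma(\mathbf t')\succ0$, and in that case $u(\mathbf t)=\mu_i+\mu_j-\rho(\mathbf t')$. Hence*

$$I_\cup(\{i,j\})=\mu_i+\mu_j-I_\cap(\{i,j\}).\tag{4}$$

By (2) and (4), the shared information of [8] is itself the solution of the dual projection problem in (3).

**Lemma 2.** *Let $\mathbf t\in W(T)$ be non-negative. Let $G$ be the matrix with entries $G_{ij}=\delta_{ij}-\sqrt{t_it_j}$, and $\mathcal C$ the matrix with blocks $G_{ij}C_{ij}$, for $i,j\in T$. Then*

$$u(\mathbf t)=\sum_{i\in T}\mu_i+\tfrac12\log d_T(\mathbf t),\qquad d_T(\mathbf t)=\big|I-(G\otimes I_\ell)\,\mathcal C\big|.$$

The lemmas show that $I_\cup(T)$ and $I_\cap(T)$ depend only on the $C_{ij}$ with $i,j\in T$. They can therefore be computed after discarding the other sources. Both $u$ and $\rho$ equal $\mu_i$ at the $i$th vertex of the simplex, so

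$$0\le I_\cap(T)\le\min_{i\in T}\mu_i\le\max_{i\in T}\mu_i\le I_\cup(T)\le I[\mathbf X_T;\mathbf Y].\tag{5}$$

Since $W(T)$ grows with $T$, the function $I_\cup$ is non-decreasing and $I_\cap$ is non-increasing.

### 3.2. Definition of the PID Components

We set

$$\mathrm{Syn}=\mu-I_\cup([n]),\qquad\mathrm{Unq}_i=I_\cup([n])-I_\cup([n]\setminus\{i\}),\qquad\mathrm{Shd}=I_\cap([n]),$$

$$\mathrm{Par}=I_\cup([n])-\sum_i\mathrm{Unq}_i-\mathrm{Shd}.$$

The *partly shared information*, Par, is the portion of the union information that is neither unique to one source nor common to all. It is defined as a remainder, and its non-negativity is the main difficulty.

For groups of sources, let $\mathrm{Red}(T_1,\dots,T_r)$ be the largest value of $I_\cap$ for the $r$ sources $\mathbf X_{T_1'},\dots,\mathbf X_{T_r'}$, over all non-empty $T'_j\subseteq T_j$. A similar maximisation, applied to the target, is used in [14]. When every $T_j$ is a singleton, Red is simply $I_\cap$.

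### 3.3. The $I_{ig}$ PID for $n$ Sources

The formulae are collected in Proposition 1, with proof in Appendix B.

**Proposition 1.** *For the system of Section 2.1,*

$$\mu=\sum_{i=1}^n\mathrm{Unq}_i+\mathrm{Par}+\mathrm{Shd}+\mathrm{Syn}.$$

*The components are determined by $I_\cap(T)=\min_{W(T)}\rho$ and*

$$I_\cup(T)=\max\Big\{\sum_{i\in T}\mu_i+\tfrac12\log\max_{\mathbf t\in W(T),\,\mathbf t\ge0}d_T(\mathbf t),\ \ \max_{i,j\in T,\ i<j}\big(\mu_i+\mu_j-I_\cap(\{i,j\})\big)\Big\}.$$

*They require $n+2$ convex optimisations over simplices and $\binom n2$ over intervals. When $n=2$, $\mathrm{Par}=0$ and the other four components are those of [8].*

A *fractional cover* is a family of numbers $w_T\ge0$, indexed by the non-empty subsets of $[n]$, such that $\sum_{T\ni i}w_T\ge1$ for every $i$. Our main result is proved in Appendix C.

**Proposition 2.** *For the system of Section 2.1, the following hold.*

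*(i) For every fractional cover,*

$$I_\cup([n])-\mathrm{Shd}\le\sum_Tw_T\big(I_\cup(T)-\mathrm{Shd}\big).\tag{6}$$

*In particular, $I_\cup([n])\le\sum_Tw_TI_\cup(T)$.*

*(ii) All $n+3$ components are non-negative. Also, for every $i$,*

$$\mathrm{Unq}_i+\mathrm{Shd}\le\mu_i,\qquad\mathrm{Unq}_i+\mathrm{Syn}\ge I[\mathbf X_i;\mathbf Y\mid\mathbf X_{[n]\setminus\{i\}}].$$

*(iii) Red has the Williams–Beer properties of non-negativity, symmetry, self-redundancy and monotonicity.*

Inequality (6) is the one satisfied by the sizes of unions of sets once their common intersection is removed. It is an analogue of the fractional form of Shearer's inequality for entropy [15]. The usual proof of that inequality rests on submodularity, which fails here by Proposition 5.

### 3.4. Comparison with Conditional Independence and $I_{dep}$

Consider the model with the same source–target marginals as $p$ in which the sources are conditionally independent given $\mathbf Y$. Its posterior is proportional to $p(\mathbf y)^{1-n}\prod_ip(\mathbf y\mid\mathbf x_i)$, so its joint mutual information is

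$$\mu_{ci}=\tfrac12\log\Big|I+\sum_iJ_i\Big|\le\sum_i\mu_i.$$

This model underlies the union information of [16], and $\mu-\mu_{ci}$ is the total synergistic effect of [5]. The following result is proved in Appendix D.

**Proposition 3.** *For the system of Section 2.1, $I_\cup([n])\le\mu_{ci}$. Hence $\mathrm{Syn}\ge\max\{0,\mu-\mu_{ci}\}$. When $n=2$, the bound is equivalent to*

$$\mathrm{Shd}\ge-\tfrac12\log|I-A_1A_2|.\tag{7}$$

Inequality (7) replaces the lower bound of zero in [8] by a bound that is sharp (Example 2).

For two sources, the $I_{dep}$ PID [3] is determined by (2) and

$$\mathrm{Unq}_1^{dep}=\min\{\mu_1,\ \mu_{ci}-\mu_2,\ \mu-\mu_2\}.\tag{8}$$

The second question of [8] is answered by Proposition 4, with proof in Appendix E.

**Proposition 4.** *Let $n=2$, and let $(\mathbf X_1,\mathbf X_2,\mathbf Y)$ have a positive definite covariance matrix, in any dimensions. Then there is a number $\kappa\ge0$ such that*

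$$\mathrm{Syn}^{ig}-\mathrm{Syn}^{dep}=\mathrm{Shd}^{ig}-\mathrm{Shd}^{dep}=\mathrm{Unq}_i^{dep}-\mathrm{Unq}_i^{ig}=\kappa\qquad(i=1,2).$$

*Moreover, $\kappa=0$ if and only if at least one of*

$$I[\mathbf X_1;\mathbf Y],\quad I[\mathbf X_2;\mathbf Y],\quad I[\mathbf X_1;\mathbf Y\mid\mathbf X_2],\quad I[\mathbf X_2;\mathbf Y\mid\mathbf X_1]\tag{9}$$

*is zero.*

Together with (5), this gives $\mathrm{Shd}^{dep}\le\mathrm{Shd}^{ig}\le\mathrm{Shd}^{mmi}$, and the same ordering for synergy.

### 3.5. Limits to Any Extension

Obstructions to non-negative atoms are known for discrete systems under other assumptions [17]. The next result, proved in Appendix F, is specific to $I_{ig}$.

**Proposition 5.** *There are non-singular Gaussian systems with three scalar sources and a scalar target for which the following hold.*

*(i) In one system, no non-decreasing submodular set function agrees with $I_\cup$ on singletons and pairs. Consequently, no Williams–Beer decomposition of this system with non-negative atoms has the shared information of [8] for all three pairs.*

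*(ii) In another system, allowing all feasible real weights in (3) gives $I_\cup([3])>\mu_1+\mu_2+\mu_3$ and $\mathrm{Par}<0$.*

### 3.6. Some Examples and Illustrations

**Example 1.** *Repeated measurements.*

Let $X_i=Y+\varepsilon_i$, where $Y,\varepsilon_1,\dots,\varepsilon_n$ are independent standard Gaussian variables. By symmetry and convexity, equal weights are optimal in both problems in (3). With $\bar a$ the mean of the $a_i=X_i/2$, the quadratic form of $\Omega$ is $\|\mathbf z\|^2+2(y-\bar a)^2+\frac2n\sum_i(a_i-\bar a)^2$, and $\operatorname{Var}\bar a=(n+1)/(4n)$. Therefore

$$\mu=\tfrac12\log(n+1),\qquad I_\cup([n])=\tfrac12\log2+\tfrac{n-1}2\log\Big(1+\frac1{2n}\Big),\qquad\mathrm{Shd}=\tfrac12\log\frac{4n}{3n-1}.$$

Some values are shown in Table 1.

**Table 1.** PID components, in nats, for repeated measurements.

| $n$ | $\mu$ | each Unq | Par | Shd | Syn |
|---|---|---|---|---|---|
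| 2 | 0.5493 | 0.1116 | 0 | 0.2350 | 0.0912 |
| 3 | 0.6931 | 0.0426 | 0.1703 | 0.2027 | 0.1924 |
| 4 | 0.8047 | 0.0225 | 0.2458 | 0.1873 | 0.2815 |

**Example 2.** *Sharpness of the lower bound.*

Take two scalar sources with correlation $c$, and with correlations $q,r\in(0,1)$ with a scalar target. Then

$$\min_t\operatorname{Var}\big(ta_1+(1-t)a_2\big)=\frac{q^2r^2(1-c^2)}{q^2+r^2-2cqr}.$$

As $c$ decreases to $qr-\sqrt{(1-q^2)(1-r^2)}$, the determinant $1-c^2-q^2-r^2+2cqr$ of the correlation matrix tends to zero, and the minimum tends to $q^2r^2$. Thus equality in (7) is approached for every $q$ and $r$. Independent copies give the same conclusion in every target dimension.

**Example 3.** *The simulations in [8].*

A non-singular sample covariance matrix from a non-singular Gaussian model almost surely makes all four quantities in (9) positive. Proposition 4 therefore explains the strict ordering found in every dataset in [8]. It also explains the ties in Table 2 of [8], since one of these quantities vanishes for each of the models labelled $p_3$–$p_6$ there.

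## 4. Discussion

For Gaussian systems, the $I_{ig}$ method extends to any number of vector sources. The extension is computed by convex optimisation, has non-negative components, and agrees with [8] on every pair of the given sources. For two sources, $I_{ig}$ lies between $I_{dep}$ and $I_{mmi}$. It coincides with $I_{dep}$ only in the cases where (2) and non-negativity already determine the PID.

There are some limitations. The decomposition has $n+3$ components and is coarser than the full lattice of atoms; Proposition 5 shows that non-negativity cannot be retained on the full lattice. For $n\ge3$, the relations with the individual mutual informations in Proposition 2(ii) are inequalities. The measure also inherits from [8] a positive shared information for two sources which observe independent parts of the target, in contrast to the measure in [6]. It would be of interest to find the best bound in Proposition 3 for prescribed $A_1,\dots,A_n$, and to identify non-Gaussian families for which (6) holds.

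## Appendix A. Four Preliminary Lemmas

The first lemma is Jacobi's identity for complementary minors [18], written in a rotated basis.

**Lemma A1.** *If $M\succ0$ and $[O_1\ O_2]$ is orthogonal, then $|O_1^TM^{-1}O_1|\,|M|=|O_2^TMO_2|$.*

The second is the Gaussian case of the entropy form of the geometric Brascamp–Lieb inequality [19].

**Lemma A2.** *Let $M\succ0$, and let $P_a$ be orthogonal projections with $\sum_ac_aP_a=I$, where $c_a\ge0$. If $M_a$ is the compression of $M$ to the range of $P_a$, then $\log|M|\le\sum_ac_a\log|M_a|$.*

*Proof.* Let $\{\mathbf v\}$ be an orthonormal eigenbasis of $M_a$. By concavity of the logarithm,

$$\log|M_a|=\sum_{\mathbf v}\log(\mathbf v^TM\mathbf v)\ge\sum_{\mathbf v}\mathbf v^T(\log M)\mathbf v=\operatorname{Tr}(P_a\log M).$$

Multiply by $c_a$ and sum. ∎

**Lemma A3.** *Let $A,A'\succeq0$ and $H\prec I$ be symmetric, with $\mathbf v^TH\mathbf v\ge(\mathbf v^TA\mathbf v)(\mathbf v^TA'\mathbf v)$ for every unit vector $\mathbf v$. Then $|I-H|\le|I-AA'|$. The inequality is strict if $\operatorname{Tr}H>\operatorname{Tr}(AA')$.*

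*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues of $A^{1/2}A'A^{1/2}$, which are also those of $AA'$. It suffices to show that the $j$th largest eigenvalue of $H$ is at least $\lambda_j$. Since $H\succeq0$, we may assume $\lambda_j>0$.

Let $\mathbf x\ne0$ lie in the span of the first $j$ eigenvectors, and put $\mathbf v=A^{1/2}\mathbf x$. Then $\mathbf v^TA'\mathbf v\ge\lambda_j\|\mathbf x\|^2>0$, so these vectors $\mathbf v$, together with zero, form a subspace of dimension $j$. By the Cauchy–Schwarz inequality,

$$\|\mathbf v\|^4=(\mathbf x^TA^{1/2}\mathbf v)^2\le\|\mathbf x\|^2\,\mathbf v^TA\mathbf v.$$

Hence $(\mathbf v^TA\mathbf v)(\mathbf v^TA'\mathbf v)\ge\lambda_j\|\mathbf v\|^4$, and so $\mathbf v^TH\mathbf v\ge\lambda_j\|\mathbf v\|^2$ on that subspace. The Courant–Fischer theorem completes the proof. ∎

**Lemma A4.** *Let $y,a,b$ be centred random variables with*

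$$\operatorname{Var}y=1,\qquad\operatorname{Var}a=\operatorname{Cov}(a,y)=\alpha,\qquad\operatorname{Cov}(b,y)=\beta,\qquad\operatorname{Var}b=\beta-\gamma,$$

*where $\alpha,\beta\in[0,1)$ and $\gamma\ge0$. Let $t+s=1$, and suppose that $0\le t\le1$ or $\gamma=0$. Then*

$$\operatorname{Var}(sa+tb)+t\gamma\ge\alpha(\beta+s\gamma).$$

*When $\gamma=0$, $\alpha>0$ and $s\neq0$, the inequality is strict if $t\beta=0$ or if $y,a,b$ are linearly independent.*

*Proof.* Put $c=\operatorname{Cov}(a-\alpha y,\,b-\beta y)=\operatorname{Cov}(a,b)-\alpha\beta$. Expansion gives

$$\operatorname{Var}(sa+tb)+t\gamma-\alpha\beta=s^2\alpha(1-\beta)+t^2\beta(1-\alpha)+2tsc+ts\gamma.\tag{A1}$$

The two residuals have variances $\alpha(1-\alpha)$ and $\beta(1-\beta)-\gamma$. In particular, $\gamma\le1-\beta$, and

$$c^2\le\alpha(1-\alpha)\big(\beta(1-\beta)-\gamma\big)\le\alpha(1-\beta-\gamma)\cdot\beta(1-\alpha).$$

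Thus $2|tsc|\le s^2\alpha(1-\beta-\gamma)+t^2\beta(1-\alpha)$. The right side of (A1) is therefore at least $s^2\alpha\gamma+ts\gamma\ge s\alpha\gamma$.

Now let $\gamma=0$, $\alpha>0$ and $s\ne0$. If $t\beta=0$, then $tc=0$ and (A1) equals $s^2\alpha(1-\beta)>0$. If $t\beta\neq0$, linear independence makes the bound on $c^2$ strict. ∎

## Appendix B. Proofs of Lemmas 1 and 2 and Proposition 1

### B.1. Lemma 1

Under $p$, the quadratic form in (1) has expectation $k+\ell=m$. Hence $\operatorname{Tr}(\Omega(\mathbf t)\Sigma)=m$. Since $|\Sigma|=e^{-2\mu}$,

$$D(p\|q_{\mathbf t})=\tfrac12\big(\operatorname{Tr}(\Omega(\mathbf t)\Sigma)-m-\log|\Omega(\mathbf t)|-\log|\Sigma|\big)=\mu-u(\mathbf t).$$

The matrix $\Sigma(\mathbf t)$ has the form in (1), with $\sum_it_iB_i$ in place of $B_i$. Its trace is $m$, so $D(r_{\mathbf t}\|p_0)=-\frac12\log|\Sigma(\mathbf t)|$. This equals $\rho(\mathbf t)$ by the Schur complement formula. Concavity of $u$ and convexity of $\rho$ follow from concavity of the log-determinant.

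For (ii), reduce $\Sigma_i$ and $\Sigma_j$ by a common congruence to $I$ and $\operatorname{diag}(\lambda_a)$, where $\lambda_a>0$. The two positivity conditions become $t_i+t_j/\lambda_a>0$ and $t_i\lambda_a+t_j>0$ for all $a$, and these are equivalent. Taking determinants in $\Omega(\mathbf t)=\Sigma_i^{-1}\Sigma(\mathbf t')\Sigma_j^{-1}$, with $|\Sigma_i|=e^{-2\mu_i}$, gives the stated identity.

It remains to check attainment. The simplex is compact and all of its points are feasible. On a line, both functions are constant if $\Sigma_i=\Sigma_j$. Otherwise $\Sigma_i-\Sigma_j$ is non-zero with trace zero, and so is indefinite. The feasible set is then a bounded open interval, and $\rho\to\infty$ at both of its ends. By (ii), the same is true of $-u$. ∎

### B.2. Lemma 2

Let $\mathcal D=\operatorname{diag}(\Sigma_i:i\in T)$. For a subspace $E\subseteq\mathbb R^T$, let the columns of $F$ be an orthonormal basis of $E$, and define

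$$\delta(E)=-\tfrac12\log\big|(F\otimes I_m)^T\mathcal D(F\otimes I_m)\big|,\qquad\delta(\{0\})=0.$$

This does not depend on the basis, and it is unchanged by adding coordinates on which $E$ vanishes. For a unit vector $\mathbf g$,

$$\delta(\operatorname{span}\mathbf g)=\rho\big((g_i^2)_i\big).\tag{A2}$$

Let $\boldsymbol\tau=(\sqrt{t_i})_{i\in T}$, which is a unit vector. Then $\Omega(\mathbf t)=(\boldsymbol\tau\otimes I_m)^T\mathcal D^{-1}(\boldsymbol\tau\otimes I_m)$, and Lemma A1 gives

$$u(\mathbf t)=\sum_{i\in T}\mu_i-\delta(\boldsymbol\tau^\perp).\tag{A3}$$

Take $E=\boldsymbol\tau^\perp$, so that $FF^T=G$, and let $\mathbf f_i^T$ be the rows of $F$. The matrix in $\delta(E)$ is $\sum_i\mathbf f_i\mathbf f_i^T\otimes\Sigma_i$. After a permutation of coordinates, it has identity diagonal blocks and off-diagonal block $\mathcal B=\sum_i\mathbf f_i\mathbf f_i^T\otimes B_i$. Its determinant is therefore $|I-\mathcal B\mathcal B^T|$, where

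$$\mathcal B\mathcal B^T=\sum_{i,j}G_{ij}\,\mathbf f_i\mathbf f_j^T\otimes C_{ij}=(F\otimes I_\ell)^T\mathcal C(F\otimes I_\ell).$$

By Sylvester's determinant identity, this determinant is $d_T(\mathbf t)$. ∎

### B.3. Proposition 1

The sum follows from the definitions. The formula for $I_\cup(T)$ follows by maximising $u$ separately over the simplex and over each line, using Lemma 2 and (4). Only $I_\cup([n])$, the $n$ values $I_\cup([n]\setminus\{i\})$ and $I_\cap([n])$ are needed, and each line problem is common to all of them.

When $n=2$, the set $W([2])$ contains all real weights, so Syn is as defined in [8]. Equation (4) gives $\mathrm{Par}=0$ and the relations (2), which determine the other components. ∎

## Appendix C. Proof of Proposition 2

### C.1. The Covering Inequality

Put $f(T)=I_\cup(T)-\mathrm{Shd}$ for non-empty $T$, and $f(\emptyset)=0$. By (5), $f$ is non-negative and non-decreasing. Let $\mathbf t$ maximise $u$ on $W([n])$, and let $N$ be its support. Then $f([n])=f(N)$.

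Transferring weight from a set $T$ to $T\setminus\{i\}$ does not increase $\sum_Tw_Tf(T)$, and it does not alter the coverage of any other index. We may therefore assume that only subsets of $N$ carry weight, and that

$$\sum_{T\ni i}w_T=1\qquad(i\in N).\tag{A4}$$

Any weight on the empty set is discarded.

If $N$ is a singleton, (6) is immediate. If $N=\{i,j\}$, then $w_{\{i\}}=w_{\{j\}}=1-w_N$, and it suffices to have $f(N)\le f(\{i\})+f(\{j\})$. This follows from (4) and $I_\cap(N)\ge\mathrm{Shd}$.

Otherwise, $t_i>0$ for all $i\in N$. We work in $\mathbb R^N$, with the notation of Appendix B.2. For $T\subseteq N$, let $E_T$ be the space of vectors supported on $T$ and orthogonal to $\boldsymbol\tau$, and let $P_T$ be the orthogonal projection onto it. Apply (A3) to the restriction of $\mathbf t$ to $T$, rescaled to have sum 1. This gives

$$\delta(E_T)\ge\sum_{i\in T}\mu_i-I_\cup(T),\quad\text{with equality for }T=N.\tag{A5}$$

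Each $P_T$ is dominated by the coordinate projection onto $\mathbb R^T$, so (A4) implies $\sum_Tw_TP_T\preceq I$. This sum is symmetric and annihilates $\boldsymbol\tau$. Hence

$$\Lambda=P_N-\sum_Tw_TP_T$$

is positive semi-definite, with range in $E_N$.

Put $\sigma=\sum_Tw_T$. The dimension of $E_T$ is $\#T-1$, and $\sum_Tw_T\,\#T=\#N$ by (A4). Thus $\operatorname{Tr}\Lambda=\sigma-1$. The spectral theorem now gives

$$P_N=\sum_Tw_TP_T+\sum_a\lambda_a\mathbf g_a\mathbf g_a^T,\qquad\lambda_a\ge0,\quad\sum_a\lambda_a=\sigma-1,$$

with unit vectors $\mathbf g_a\in E_N$.

Take the tensor product of this identity with $I_m$, and apply Lemma A2 to the compression of $\mathcal D$ to $E_N\otimes\mathbb R^m$. We obtain

$$\delta(E_N)\ge\sum_Tw_T\,\delta(E_T)+\sum_a\lambda_a\,\delta(\operatorname{span}\mathbf g_a).$$

The squared entries of $\mathbf g_a$ form a point of the simplex. So $\delta(\operatorname{span}\mathbf g_a)\ge\mathrm{Shd}$ by (A2). Substitute (A5), and cancel the terms $\mu_i$ using (A4). The result is

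$$I_\cup([n])\le\sum_Tw_TI_\cup(T)-(\sigma-1)\,\mathrm{Shd},$$

which is (6). The last assertion of (i) follows because every fractional cover has total weight at least 1, and $\mathrm{Shd}\ge0$.

### C.2. Non-Negativity

Syn and Shd are KL divergences, and $\mathrm{Unq}_i\ge0$ because $I_\cup$ is non-decreasing. Apply (6) with weight $1/(n-1)$ on each set $[n]\setminus\{i\}$. This gives

$$\mathrm{Par}=\sum_iI_\cup([n]\setminus\{i\})-(n-1)I_\cup([n])-\mathrm{Shd}\ge0.$$

Weight 1 on each of $\{i\}$ and $[n]\setminus\{i\}$ gives $\mathrm{Unq}_i+\mathrm{Shd}\le\mu_i$. Finally, $\mathrm{Unq}_i+\mathrm{Syn}=\mu-I_\cup([n]\setminus\{i\})$, and the remaining inequality follows from (5) and the chain rule.

### C.3. The Williams–Beer Properties

Non-negativity and symmetry are immediate from (3). For a single set, $\mathrm{Red}(T)=\max_{T'\subseteq T}I[\mathbf X_{T'};\mathbf Y]=I[\mathbf X_T;\mathbf Y]$.

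Adding a source does not increase $I_\cap$, so adding a set does not increase Red. Repeating a source leaves $I_\cap$ unchanged, since merging the weights of two equal sources preserves $\Sigma(\mathbf t)$ and gives admissible weights. If $T_{r+1}\supseteq T_j$, take optimal subsets $T'_1,\dots,T'_r$ and put $T'_{r+1}=T'_j$. This shows that adding $T_{r+1}$ does not decrease Red. ∎

## Appendix D. Proof of Proposition 3

We show that $|\Omega(\mathbf t)|\le|I+\sum_iJ_i|$ for every feasible $\mathbf t\in W([n])$. For any $K\succeq I$, direct multiplication gives

$$K_1\big(I-A_1(I-K^{-1})\big)K=K_1K-J_1(K-I)=J_1+K.\tag{A6}$$

With $K=K_2$, this also proves the equivalence with (7), by (4).

### D.1. Weights on a Pair

Relabel the sources so that $\mathbf t=(t,s,0,\dots,0)$, with $t$ and $s$ real. By Lemma 1(ii),

$$|\Omega(\mathbf t)|=|K_1||K_2||I-H|,\qquad H=\operatorname{Cov}(s\mathbf a_1+t\mathbf a_2)\prec I.$$

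For a unit vector $\mathbf v$, apply Lemma A4 to $\mathbf v^T\mathbf Y$, $\mathbf v^T\mathbf a_1$ and $\mathbf v^T\mathbf a_2$, with $\gamma=0$. This gives

$$\mathbf v^TH\mathbf v\ge(\mathbf v^TA_1\mathbf v)(\mathbf v^TA_2\mathbf v).\tag{A7}$$

Lemma A3 and (A6) yield $|\Omega(\mathbf t)|\le|I+J_1+J_2|$, which suffices.

### D.2. Pooling All Sources but One

Now let $\mathbf t\ge0$ have at least three non-zero entries. Relabel so that $t=t_1$ is the largest, and put $s=1-t$ and $\theta_j=t_j/s$. In the rest of this appendix, sums run over indices $i,j\ge2$. Define

$$\bar K=\sum_j\theta_jK_j,\qquad\bar S=\bar K^{-1},\qquad\bar J=\bar K-I,\qquad\bar A=I-\bar S,$$

$$\bar B=\bar S\sum_j\theta_jK_jB_j,\qquad\mathbf b=\bar B\mathbf Z.$$

Then $\operatorname{Cov}(\mathbf b,\mathbf Y)=\bar S\bar J=\bar A$. Put

$$\Gamma=\bar A-\operatorname{Cov}\mathbf b,\qquad\Delta=\bar K\Gamma\bar K,\qquad L=\bar K^{1/2}\Gamma\bar K^{1/2}.$$

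We claim that

$$0\preceq\Delta\preceq\bar J,\qquad\Delta\preceq\sum_j(1-\theta_j)J_j.\tag{A8}$$

The vectors $\boldsymbol\eta_j=K_j\mathbf a_j-J_j\mathbf Y$ are uncorrelated with $\mathbf Y$, and $\operatorname{Cov}\boldsymbol\eta_j=K_jA_jK_j-J_j^2=J_j$. Also, $\bar K\mathbf b=\bar J\mathbf Y+\sum_j\theta_j\boldsymbol\eta_j$ and $\bar K\bar A\bar K=\bar J+\bar J^2$. Hence

$$\Delta=\bar J-\operatorname{Cov}\Big(\sum_j\theta_j\boldsymbol\eta_j\Big)=\sum_{i<j}\theta_i\theta_j\operatorname{Cov}(\boldsymbol\eta_i-\boldsymbol\eta_j),$$

which proves the first part of (A8). For the second part, note that

$$\theta_i\theta_j\operatorname{Cov}(\boldsymbol\eta_i-\boldsymbol\eta_j)+\operatorname{Cov}(\theta_j\boldsymbol\eta_i+\theta_i\boldsymbol\eta_j)=(\theta_i+\theta_j)(\theta_jJ_i+\theta_iJ_j)\preceq\theta_jJ_i+\theta_iJ_j,$$

and sum over $i<j$.

It follows from (A8) that $\Gamma\succeq0$ and $0\preceq L\preceq\bar S^{1/2}\bar J\bar S^{1/2}=\bar A\prec I$.

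### D.3. Bounding the Determinant

Completing the square in $\mathbf y$ gives

$$\sum_j\theta_j(\mathbf y-B_j\mathbf z)^TK_j(\mathbf y-B_j\mathbf z)=(\mathbf y-\bar B\mathbf z)^T\bar K(\mathbf y-\bar B\mathbf z)+\mathbf z^TV\mathbf z,$$

where $V=\sum_j\theta_jB_j^TK_jB_j-\bar B^T\bar K\bar B\succeq0$. Its trace is

$$\operatorname{Tr}V=\operatorname{Tr}\bar J-\operatorname{Tr}(\bar K\operatorname{Cov}\mathbf b)=\operatorname{Tr}(\bar K\Gamma)=\operatorname{Tr}L.$$

Include source 1, and complete the square once more in the quadratic form of $\Omega(\mathbf t)$. We find that

$$|\Omega(\mathbf t)|=|tK_1+s\bar K|\,|I+V_1+sV|,\qquad V_1=ts\,(B_1-\bar B)^T(sS_1+t\bar S)^{-1}(B_1-\bar B).$$

Since $V_1$ and $V$ are positive semi-definite, $|I+V_1+sV|\le|I+V_1|\,e^{s\operatorname{Tr}L}$. Also, $|tK_1+s\bar K|=|K_1||\bar K||sS_1+t\bar S|$. By Sylvester's identity,

$$|sS_1+t\bar S|\,|I+V_1|=\big|sS_1+t\bar S+ts\operatorname{Cov}(\mathbf a_1-\mathbf b)\big|.$$

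The matrix on the right is positive definite. It equals $I-H$, where now

$$H=\operatorname{Cov}(s\mathbf a_1+t\mathbf b)+t\Gamma,$$

because $\operatorname{Cov}(s\mathbf a_1+t\mathbf b)+ts\operatorname{Cov}(\mathbf a_1-\mathbf b)=sA_1+t(\bar A-\Gamma)$.

Define $\hat K=\bar K^{1/2}e^{sL}\bar K^{1/2}\succeq I$. Then $|\hat K|=|\bar K|e^{s\operatorname{Tr}L}$, and we have shown that

$$|\Omega(\mathbf t)|\le|K_1|\,|\hat K|\,|I-H|.\tag{A9}$$

Let $\hat A=I-\hat K^{-1}$. From $e^{-sL}\succeq I-sL$ we get $0\preceq\hat A\preceq\bar A+s\Gamma$. For a unit vector $\mathbf v$, apply Lemma A4 to $\mathbf v^T\mathbf Y$, $\mathbf v^T\mathbf a_1$ and $\mathbf v^T\mathbf b$, with $\gamma=\mathbf v^T\Gamma\mathbf v$. This gives

$$\mathbf v^TH\mathbf v\ge(\mathbf v^TA_1\mathbf v)\,\mathbf v^T(\bar A+s\Gamma)\mathbf v\ge(\mathbf v^TA_1\mathbf v)(\mathbf v^T\hat A\mathbf v).$$

By Lemma A3, (A9) and (A6), we conclude that $|\Omega(\mathbf t)|\le|J_1+\hat K|$.

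### D.4. Completion of the Proof

It remains to show that $\hat K\preceq I+\sum_{j\ge2}J_j$. Since $0\preceq L\preceq I$, convexity gives $e^{sL}\preceq I+(e^s-1)L$. Hence

$$\hat K\preceq I+\bar J+(e^s-1)\Delta.$$

If $s\le\log2$, the second part of (A8) gives $\hat K\preceq I+\bar J+\Delta\preceq I+\sum_{j\ge2}J_j$.

If $s>\log2$, the first part gives $\hat K\preceq I+\sum_{j\ge2}e^s\theta_jJ_j$. As $t_1$ is the largest weight, and $e^s(1-s)$ is decreasing for $s>0$,

$$e^s\theta_j\le\frac{e^s(1-s)}s<\frac{2(1-\log2)}{\log2}<1.$$

This proves the result in both cases. ∎

## Appendix E. Proof of Proposition 4

Since $\mu_{ci}\le\mu_1+\mu_2$, Equation (8) reads $\mathrm{Unq}_1^{dep}=\min\{\mu,\mu_{ci}\}-\mu_2$. Also, $\mathrm{Unq}_1^{ig}=I_\cup([2])-\mu_2$. By (2), all the stated differences equal

$$\kappa=\min\{\mu,\mu_{ci}\}-I_\cup([2]),$$

which is non-negative by (5) and Proposition 3.

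If one of the quantities in (9) vanishes, then $\mu$ or $\mu_{ci}$ equals $\mu_1$ or $\mu_2$. In that case $\kappa=0$ by (5).

Suppose that all four are positive, and let $(t,s)$ be the optimal weights. We prove that $I_\cup([2])$ is strictly less than both $\mu$ and $\mu_{ci}$.

If $I_\cup([2])=\mu$, then $\Sigma^{-1}=t\Sigma_1^{-1}+s\Sigma_2^{-1}$. The divergences $D(p\|p_i)=\mu-\mu_i$ are the two conditional informations in (9), so $\Sigma\ne\Sigma_1,\Sigma_2$ and $ts\ne0$. One of the three precision matrices is therefore a proper convex combination of the other two. Their inverses all have trace $m$, and $M\mapsto\operatorname{Tr}M^{-1}$ is strictly convex on positive definite matrices. Thus the three matrices are equal, which is a contradiction.

For the second inequality, exchange the sources if necessary so that $s\ne0$. Since $\mu_1>0$, the matrix $A_1$ has a unit eigenvector $\mathbf v$ with positive eigenvalue. If $\mathbf v^TA_2\mathbf v>0$, then $\mathbf v^T\mathbf Y$, $\mathbf v^T\mathbf a_1$ and $\mathbf v^T\mathbf a_2$ are non-zero linear functions of $\mathbf Y$, $\mathbf X_1$ and $\mathbf X_2$, respectively, and so are linearly independent. Whether or not $\mathbf v^TA_2\mathbf v>0$, Lemma A4 therefore makes (A7) strict for this $\mathbf v$.

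Summing (A7) over an orthonormal eigenbasis of $A_1$ containing $\mathbf v$ gives $\operatorname{Tr}H>\operatorname{Tr}(A_1A_2)$. The strict form of Lemma A3, used in Appendix D.1, gives $I_\cup([2])<\mu_{ci}$. Hence $\kappa>0$. ∎

## Appendix F. Proof of Proposition 5

Let $Y,\varepsilon_1,\varepsilon_2,\varepsilon_3$ be independent standard Gaussian variables.

### F.1. Submodularity and Atoms

Take

$$X_1=Y+\varepsilon_1,\qquad X_2=Y+\varepsilon_1+\varepsilon_2,\qquad X_3=Y+2\varepsilon_2+\varepsilon_3.$$

The difference $X_2-X_1$ is independent of $(Y,X_1)$, and $X_3-X_2=\varepsilon_2-\varepsilon_1+\varepsilon_3$ is independent of $(Y,X_2)$. By (5), $I_\cup(\{1,2\})=\mu_1$ and $I_\cup(\{2,3\})=\mu_2$.

We have $A_1=1/2$, $A_3=1/6$ and $C_{13}=1/12$. Hence

$$\min_t\operatorname{Var}\big(ta_1+(1-t)a_3\big)=\frac{A_1A_3-C_{13}^2}{A_1+A_3-2C_{13}}=\frac{11}{72}.$$

Since $\mu_3=\frac12\log\frac65$, Equation (4) gives $I_\cup(\{1,3\})=\mu_1+\frac12\log\frac{61}{60}$.

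A non-decreasing submodular function $h$ with these values would satisfy

$$\mu_1<h(\{1,3\})\le h(\{1,2,3\})\le h(\{1,2\})+h(\{2,3\})-h(\{2\})=\mu_1,$$

which is impossible.

Now suppose that a decomposition has non-negative atoms and the stated pairwise redundancies. Let $\mathcal L_i$ be the set of lattice nodes at or below the node $\{i\}$. The atoms in $\mathcal L_i$ sum to $\mu_i$, and those in $\mathcal L_i\cap\mathcal L_j$ sum to the redundancy of the pair $i,j$. Let $h(T)$ be the sum of the atoms in $\bigcup_{i\in T}\mathcal L_i$. This function is non-decreasing and submodular, and by (4) it agrees with $I_\cup$ on singletons and pairs. This contradiction proves (i).

The same system shows why a maximisation is needed in the definition of Red. Since $\mathbb E[Y\mid X_1,X_2]=a_1$, the shared information of $(X_1,X_2)$ and $X_3$ is $\frac12\log\frac{72}{61}$. This is less than that of $X_2$ and $X_3$, which is $\mu_3=\frac12\log\frac{72}{60}$.

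### F.2. Unrestricted Weights

For $c>0$, take

$$X_1=Y+\tfrac12\varepsilon_1+c\,\varepsilon_2,\qquad X_2=Y+\tfrac12\varepsilon_1-c\,\varepsilon_2,\qquad X_3=\varepsilon_3.$$

Then $A_1=A_2=\alpha=(5/4+c^2)^{-1}$ and $A_3=0$. Put $K=1/(1-\alpha)$. Let $Z_1$ and $Z_2$ be the standardised sum and difference of $X_1$ and $X_2$, and let $Z_3=X_3$. Then $a_1=gZ_1+g'Z_2$ and $a_2=gZ_1-g'Z_2$, where $g^2=5\alpha^2/4$ and $g'^2=\alpha-g^2$.

Choose $t_1=t_2=1/(2\alpha)$ and $t_3=1-1/\alpha$. The quadratic form of $\Omega(\mathbf t)$ is

$$\|\mathbf z\|^2+\frac K\alpha\big((y-gz_1)^2+g'^2z_2^2\big)+\Big(1-\frac1\alpha\Big)y^2.$$

The coefficients of $z_2^2$ and $z_3^2$ are $2-\alpha K/4>0$ and $1$. The block for $(z_1,y)$ has diagonal entries $1+5\alpha K/4$ and $1+K$, and determinant $K-1/4>0$. So these weights are feasible, and

$$|\Omega(\mathbf t)|=\Big(2-\frac{\alpha K}4\Big)\Big(K-\frac14\Big)\longrightarrow\frac32\qquad(c\to\infty).$$

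The unrestricted union information of the three sources thus has lower limit at least $\frac12\log\frac32$. All the $\mu_i$ tend to zero, and so does the union information of each pair, by (4). Since $\mathrm{Par}\le\sum_{i<j}I_\cup(\{i,j\})-2I_\cup([3])$, both assertions of (ii) hold for large $c$. ∎
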